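# State-dependent fractional integration: long memory and self-organized criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projective ARFIMA equation of Grublytė and Surgailis, in which the order of fractional integration is a function $d(\cdot)\in[-1/2,1]$ of projections of the process itself. Take Gaussian innovations (weaker assumptions are given in the text) and suppose that $\limsup_{|x|\to\infty}d(x)<1/2$. We show that the equation has a unique stationary solution $X_t$ with finite variance, even if $d=1$ on an arbitrarily long interval, and that $\delta:=\mathrm E\,d(X_0)\le1/2$. If $d\ge0$ and $0<\delta<1/2$, the covariance decays as $t^{2\delta-1}$ and the normalized partial sums tend to a fractional Brownian motion with Hurst index $\delta+1/2$. The equation can also tune itself to the boundary of stationarity. If $d$ is Hölder continuous, $\sup d<1$ and $d(0)\ge1/2$, then $\delta$ tends to $1/2$, the value corresponding to $1/f$ noise, as the innovation variance tends to zero.

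## 1. Introduction

A stationary process with finite variance has long memory when its covariances $r_t=\mathrm{Cov}(X_0,X_t)$ are not absolutely summable. The standard example is the ARFIMA$(0,d,0)$ process
$$X_t=\zeta_t+\sum_{s<t}\zeta_s\prod_{k=1}^{t-s}\frac{d+k-1}{k},\tag{1.1}$$
where the $\zeta_s$ are i.i.d. with zero mean and unit variance. For $0<d<1/2$ one has $r_t\sim ct^{2d-1}$, and the partial sums are attracted to a fractional Brownian motion $B_H$ with $H=d+1/2$ [6, 8]. The endpoint $d=1/2$ corresponds to $1/f$ noise. For $d\ge1/2$ the series diverges, and $d=1$ is the random walk.

Grublytė and Surgailis [9, Sec. 7] proposed to let the process choose its own order of integration:
$$X_t=\zeta_t+\sum_{s<t}\zeta_s\prod_{k=1}^{t-s}\frac{d\big(\mathrm E_{[s+1,t-k]}X_{t-k}\big)+k-1}{k}.\tag{1.2}$$
Here $d(\cdot)$ is a given function and $\mathrm E_{[u,v]}$ is the conditional expectation given $\zeta_u,\dots,\zeta_v$. They proved solvability when $d>-1/2$ and $\sup d<1/2$. They suggested that the solution has a random memory intensity, and left its long memory properties open. In the models for which [9] proves limit theorems, the memory exponent is prescribed by deterministic coefficients. In (1.2) it is one of the unknowns.

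The present paper studies this problem for $d:\mathbb R\to[-1/2,1]$. For Gaussian innovations the results are as follows.

1. *Self-stabilization.* If $\limsup_{|x|\to\infty}d(x)<1/2$, then (1.2) has a stationary solution with finite moments of all orders, and $\delta:=\mathrm E\,d(X_0)\le1/2$.
2. *The memory parameter is the nonrandom number $\delta$.* If also $d\ge0$ and $\delta>0$, then $r_t=t^{2\delta-1+o(1)}$. If moreover $\delta<1/2$, then $r_t\sim ct^{2\delta-1}$ with $c>0$, and the partial sums are attracted to $B_{\delta+1/2}$.
3. *Self-organized criticality.* Let $d$ be as in 1 and Hölder continuous, with $\sup d<1$ and $d(0)\ge1/2$. If the innovations are multiplied by $\sigma\to0$, then $\delta\to1/2$, whatever the shape of $d$.

Sign-changing $d$ and the cases $\delta\le0$ are treated too. In the range of [9], our limit theorems need only finite variance and the regularity condition (R) of Sec. 2.

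The main idea is the following. The coefficient of $\zeta_s$ in (1.2) is essentially the exponential of a logarithmic potential generated by the past values of $d$. We prove a maximum principle for such potentials. Apart from a negligible part, the squared coefficients are concentrated at times around which the local means of $d$ are not much below $1/2$, on most scales. Stretches of the trajectory with a smaller mean therefore hardly respond to older innovations. This stops the growth of the variance, and for small noise it also keeps $\delta$ from falling much below $1/2$.

Sec. 2 collects basic properties of (1.2), and Sec. 3 proves the maximum principle. Sec. 4 treats solvability, Sec. 5 the small noise limit, and Sec. 6 long memory. Sec. 7 gives examples.

The product form of the filter is due to Philippe, Surgailis and Viano [13]. They found that for deterministic sequences $d_t$ the memory is governed by the mean value of $d_t$; see also [12]. Doukhan, Lang and Surgailis [7] treated i.i.d. $d_t$ independent of the noise. These works are the closest to result 2, but they involve no feedback from the process to $d$. Regime-dependent memory parameters are used in econometrics [2]. A continuous time equation with a state-dependent Hurst function was solved on bounded time intervals in [10]. Result 1 recalls threshold autoregression, where the outer regimes decide stationarity [5]. The notion of self-organized criticality comes from [1], and a rigorous mean-field model tuned by feedback is given in [4].

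Two questions remain open. We do not know whether $\delta=1/2$ is ever attained, and we prove no distributional limit in that case. For sign-changing $d$ the constants in our limit theorems may vanish, and we do not then identify a finer limit.

## 2. Projective ARFIMA processes and their properties

Throughout, $\{\zeta_t\}$ is i.i.d. with $\mathrm E\zeta_0=0$ and $\mathrm E\zeta_0^2=1$, and $d:\mathbb R\to[-1/2,1]$ is measurable. Put $\mathcal F_t=\sigma(\zeta_u:u\le t)$ and $\mathcal F^s=\sigma(\zeta_u:u>s)$. We write $\langle\phi\rangle_I$ for the mean of $\phi$ over an interval $I$ of integers. The constant $C$ may change from line to line.

For $s\le t$ define recursively
$$X_{s,t}=\sum_{s<u\le t}g_{u,t}\zeta_u,\qquad d_{s,t}=d(X_{s,t}),\qquad g_{s,t}=\prod_{k=1}^{t-s}\frac{d_{s,t-k}+k-1}{k}.\tag{2.1}$$
Then $X_{t,t}=0$, $g_{t,t}=1$ and $|g_{s,t}|\le1$.

A *solution* of (1.2) is a square integrable process for which the series converges in $L^2$ and the equality holds. Taking conditional expectations shows that a solution satisfies $\mathrm E_{[s+1,t]}X_t=X_{s,t}$. Thus, as in [9], a solution exists if and only if $\sum_j\mathrm Eg_{0,j}^2<\infty$. It is then unique and equals $\lim_{s\to-\infty}X_{s,t}$, a.s. and in $L^2$. It is a Bernoulli shift, hence stationary and mixing, and $r_t=\sum_{s\le0}\mathrm E\,g_{s,0}g_{s,t}$ for $t\ge0$.

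We use two martingale structures. First, $X_{s,t}$ is a martingale as $s$ decreases. If $\gamma_u$ is $\mathcal F^u$-measurable, $p\ge2$ and $\mathrm E|\zeta_0|^p<\infty$, Burkholder's inequality [3] gives
$$\Big\|\sup_s\Big|\sum_{s<u\le t}\gamma_u\zeta_u\Big|\Big\|_p\le C\Big\|\sum_{u\le t}\gamma_u^2\Big\|_{p/2}^{1/2}.\tag{2.2}$$
Second, for $s<t$ the variable $Y_{s,t}:=X_{s,t}-\zeta_t$ is $\mathcal F_{t-1}$-measurable. Hence
$$\mathrm E[d_{s,t}\mid\mathcal F_{t-1}]=\tilde d(Y_{s,t})\le d^*,\qquad \tilde d(y):=\mathrm E\,d(y+\zeta_0),\quad d^*:=\sup_y\tilde d(y).\tag{2.3}$$
We also use the Azuma–Hoeffding inequality, and Hoeffding's bound [11]
$$\mathrm P(|\langle\xi\rangle_I-\mathrm E\xi_0|>x)\le2e^{-x^2|I|/(Cm)}\tag{2.4}$$
for stationary $m$-dependent sequences with $|\xi_t|\le2$.

The regularity condition is:

**(R)** Either $d$ is Hölder continuous, or $\zeta_0$ has a density of bounded variation.

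Under (R), $|\tilde d(y)-\tilde d(y')|\le C|y-y'|^\alpha$ for some $\alpha\in(0,1]$. Also $\mathrm E|d(y+\zeta_0)-d(y'+\zeta_0)|\to0$ as $y'\to y$; in the second case this is continuity of translations in $L^1_{\rm loc}$. So, if a solution exists,
$$d_{s,t}\to d(X_t)\ \text{ in }L^2\quad(s\to-\infty),\qquad \delta:=\mathrm E\,d(X_0)\le d^*.\tag{2.5}$$

Fix a reference level $c\in[-1/2,1]$ and put
$$f^s(t)=(d_{s,t}-c)\mathbf 1(t\ge s),\qquad U^s(t)=\sum_{k\ge1}\frac{f^s(t-k)}k,$$
$$h^s(t)=e^{2U^s(t)},\qquad G^s(t)=(t-s)^{2c-2}h^s(t)\mathbf 1(t>s).$$
Taking logarithms of the factors with $k\ge2$ in (2.1), we get for $s<t$
$$g_{s,t}=d_{s,t-1}(t-s)^{c-1}e^{U^s(t)+O(1)},\qquad g_{s,t}^2\asymp d_{s,t-1}^2G^s(t),\tag{2.6}$$
with absolute constants. Changing $c$ changes $G^s$ only by a factor $e^{O(1)}$.

**Proposition 2.1.** *Assume (R), and suppose that a solution exists. Then $\delta\le1/2$. If $d\ge0$ and $\delta>0$, then $r_t\ge t^{2\delta-1-o(1)}$.*

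*Proof.* Take $c=\delta$. By (2.5), the ergodic theorem and summation by parts, $\mathrm E|U^{-j}(0)|=o(\log j)$. If $\delta>1/2$, then $\mathrm P(d_{-j,-1}>1/2)$ is bounded away from zero for large $j$. So (2.6) gives $\mathrm Eg_{-j,0}^2\ge1/j$ for large $j$, which contradicts solvability.

If $d\ge0$, all $g_{s,t}$ are nonnegative. By (2.5) and mixing, $\mathrm E\,d_{s,-1}d_{s,t-1}\to\delta^2$ as $t\to\infty$, uniformly in $-2t\le s\le-t$. For these $s$, (2.6) gives $\mathrm E\,g_{s,0}g_{s,t}\ge t^{2\delta-2-o(1)}$. Now sum over $s$. $\square$

## 3. Logarithmic potentials

This section is deterministic. Let $f:\mathbb Z\to[-2,2]$ vanish on $(-\infty,s)$, and define $U,h,G$ from $f$ as above. Since $h=1$ on $(-\infty,s]$,
$$(t-s)^{2c-2}h(t-k)\le G(t-k)+(t-s)^{2c-2},\qquad t>s,\ k\ge0.\tag{3.1}$$
For real $x>0$ put $U_x(t)=\sum_{1\le k\le e^x}f(t-k)/k$. For a fixed $t$ write
$$J_x=[t-\lfloor e^x\rfloor,t-1],\qquad a(x)=\langle f\rangle_{J_x},\qquad F(x)=\frac1x\int_0^xa(y)\,dy.$$
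With absolute constants,
$$|(U-U_x)(t)-(U-U_x)(t')|\le C\quad\text{if }|t-t'|\le e^x,\tag{3.2}$$
$$\langle U_x\rangle_I=x\langle f\rangle_I+O(1)\quad\text{if }|I|=\lfloor e^x\rfloor,\tag{3.3}$$
$$U_x(t)=xF(x)+O(1).\tag{3.4}$$
Indeed, the kernel $k^{-1}\mathbf 1(k>e^x)$ has total variation $O(e^{-x})$, which gives (3.2). Shifting $I$ by $k$ changes $\langle f\rangle_I$ by at most $4k/|I|$, which gives (3.3). Summation by parts gives (3.4).

Let $\pi_k$, $k\ge0$, be the probabilities proportional to $(k+1)^{-1}\log^{-2}(k+2)$. For $\Lambda\ge2$, call $t$ *$\Lambda$-dominant* if
$$h(t)\ge\Lambda^{-1}(\pi*h)(t)=\Lambda^{-1}\sum_{k\ge0}\pi_kh(t-k).$$

**Lemma 3.1.** *Let $t$ be $\Lambda$-dominant and put $\omega(x)=(\log\Lambda+\log x)/x$. For $x\ge2$,*
$$\langle e^{2U_x}\rangle_{J_x}\le C\Lambda x^2e^{2xF(x)},\tag{3.5}$$
$$F(x)\ge-C\omega(x),\qquad\int_x^\infty|F(y)-a(y)|\,\frac{dy}y\le2+C\omega(x).\tag{3.6}$$

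*Proof.* We have $\langle h\rangle_{J_x}\le Cx^2(\pi*h)(t)\le C\Lambda x^2h(t)$. With (3.2) and (3.4) this gives (3.5). Jensen's inequality and (3.3) then give $a(x)-F(x)\le C\omega(x)$.

Now $F'(y)=(a(y)-F(y))/y$ a.e. Also $F(\infty)=0$, because $f$ vanishes in the remote past. Hence
$$F(x)=\int_x^\infty(F(y)-a(y))\,\frac{dy}y.$$
The negative part of the integrand has integral at most $C\int_x^\infty\omega(y)\,dy/y\le C\omega(x)$. Since $F\le2$, both bounds in (3.6) follow. $\square$

A *dyadic interval of level $v$* is one of the form $[k2^v,(k+1)2^v)$. Let $P_v\phi(t)$ be the mean of $\phi$ over the one that contains $t$. Given $\varepsilon,\gamma\in(0,1)$ and integers $K,v_0\ge1$, put $v_{i+1}=\lceil(1+\gamma)v_i\rceil$, $R=2^{v_{K+1}}$, and
$$\chi_i=\mathbf 1(P_{v_i}f<-\varepsilon),\qquad\theta_i=\frac1{v_{i+1}-v_i}\sum_{v_i<v\le v_{i+1}}P_v\chi_i,\qquad\theta=\frac1K\sum_{i=0}^{K-1}\theta_i.$$
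Call an interval *low* if the mean of $f$ over it is less than $-\varepsilon$. Thus $\theta(t)$ is the proportion of low intervals near $t$, averaged over many scales. The next lemma is the maximum principle. It says that the set
$$\mathcal E=\{t:\ h(t)>R,\ \theta(t)>\varepsilon\}$$
carries very little of the mass of $G$.

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ there are $\gamma,\beta\in(0,1)$ and integers $K,v_*$, depending only on $\varepsilon$, such that for all $v_0\ge v_*$ and all dyadic intervals $T$ with $|T|\ge R$,*
$$\sum_{t\in T\cap\mathcal E}G(t)\le2^{-\beta v_0/2}\sum_{t\in T}(\pi*G)(t).\tag{3.7}$$

*Proof.* We choose first $\gamma$, then a small $\beta\le\gamma$, then $K$, and finally a large $v_*$. All constants $C$ in this proof are absolute. Put $x_i=v_i\log2$ and $\Lambda=2^{\beta v_0}$.

If $t\in\mathcal E$ is not $\Lambda$-dominant, then (3.1) and $h(t)>2$ give $G(t)\le2\Lambda^{-1}(\pi*G)(t)$. It remains to treat dominant points $t\in\mathcal E$.

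*Step 1: most scales are regular.* Call $x\ge x_0$ *regular* if $F(x)-a(x)\le\beta$. For large $v_0$ we have $\omega\le2\beta$ on $[x_0,\infty)$. By (3.6), the irregular $x$ have $dx/x$-measure at most $3/\beta$.

Call $i<K$ *good* if the irregular points fill at most a proportion $\beta$ of each of $[x_i,x_{i+1}]$ and $[x_{i+1},x_{i+2}]$. In an interval violating this, the irregular points have $dx/x$-measure at least $\beta\gamma/2$. So at most $12/(\beta^2\gamma)$ indices are not good. Choose $K$ so that this number is at most $\varepsilon K/4$. Since $\theta(t)>\varepsilon$, some good $i$ has $\theta_i(t)>3\varepsilon/4$.

*Step 2: few low intervals lie to the left of $t$.* Let $x\in[x_i+\log(1/\beta),x_{i+1}]$ be regular, and put $z=U_x/x-F(x)-\beta$. By (3.5), $\langle e^{2xz}\rangle_{J_x}\le1$, so $\langle z_+\rangle_{J_x}\le1/(2x)$. By (3.3) and regularity, $\langle z\rangle_{J_x}\ge-3\beta$. Hence $\langle z_-\rangle_{J_x}\le4\beta$.

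The function $\psi=U_{x_i}/x_i$ differs from $U_x/x$ by at most $C\gamma$, and $F(x)\ge-C\beta$. Therefore $\langle\psi_-\rangle_{J_x}\le C\gamma$. On the other hand, (3.3) gives $\langle\psi_-\rangle_I\ge\varepsilon/2$ on every low dyadic interval $I$ of level $v_i$. The two intervals of this level at the ends of $J_x$ cover at most a proportion $C\beta$ of it. Consequently $\langle\chi_i\rangle_{J_x}\le C\gamma/\varepsilon$.

For good $i$ and large $v_0$ it follows that
$$\theta_i^-(t):=\frac1{x_{i+1}-x_i}\int_{x_i}^{x_{i+1}}\langle\chi_i\rangle_{J_x}\,dx\le\frac{C\gamma}\varepsilon\le\frac\varepsilon4,$$
where the last inequality fixes $\gamma$. The function $\theta_i^-$ is defined on all of $\mathbb Z$. We have shown that each dominant $t\in\mathcal E$ belongs, for one of its good indices $i$, to
$$\mathcal B_i=\{\theta_i-\theta_i^->\varepsilon/2\}.$$

*Step 3: $\mathcal B_i$ is sparse.* Write $D:=(v_{i+1}-v_i)(\theta_i-\theta_i^-)=\sum_{v_i<v\le v_{i+1}}D_v$. Here $D_v$ is $P_v\chi_i$ minus a convex combination of left moving averages of $\chi_i$, with lengths in $[2^{v-1},2^v]$.

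For $l\ge v$ we have $|P_lD_v|\le2^{v-l}$. For $l\le v$, the oscillation of $D_v$ on a dyadic interval of level $l$ is at most $2^{l-v+1}$. Thus $|(P_{l-1}-P_l)D_v|\le C2^{-|v-l|}$ for all $l\ge1$. Summing over $v$ gives
$$|(P_{l-1}-P_l)D|\le C,\qquad|P_{v_{i+1}}D|\le2.$$
On $\mathcal B_i$ we have $D>\varepsilon\gamma v_i/2$. Apply Azuma's inequality to the dyadic martingale $P_lD$, which has $v_{i+1}\le2v_i$ steps. In every dyadic interval of level at least $v_{i+1}$, the density of $\mathcal B_i$ is at most
$$e^{-\varepsilon^2\gamma^2v_i/C}\le e^{-8\beta v_i},\tag{3.8}$$
provided $\beta$ is small enough.

*Step 4: $G$ is not concentrated on this sparse set.* Let $i$ be good for $t$, and choose a regular $x\in[x_{i+1},x_{i+2}]$. By (3.2)–(3.4) and Jensen's inequality,
$$h(t)\le Ce^{2x(F(x)-a(x))}\langle h\rangle_{J_x}\le Ce^{2\beta x}\langle h\rangle_{J_x}.$$
Put $l=\lceil x/\log2\rceil\in[v_{i+1},v_{i+2}]$. Since $x\le3v_i$, we get $h(t)\le e^{7\beta v_i}\langle h\rangle_{[t-2^l,t-1]}$. As $h(t)>R\ge2e^{7\beta v_i}$, (3.1) yields
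$$G(t)\le2e^{7\beta v_i}\langle G\rangle_{[t-2^l,t-1]}.$$
For fixed $i$ and $l$, sum the right side over all $t\in T\cap\mathcal B_i$. By (3.8), the sum is at most
$$Ce^{-\beta v_i}\sum_{t'\in T\cup(T-2^l)}G(t')\le Cl^2e^{-\beta v_i}\sum_{t\in T}(\pi*G)(t).$$
Here we used that $\sum_{t\in T,\,t\ge t'}\pi_{t-t'}\ge1/(Cl^2)$ for these $t'$, because $|T|\ge2^l$.

Finally, sum over $l\le4v_i$ and $i<K$, and add the nondominant points. The resulting factor is $2\Lambda^{-1}+C\sum_iv_i^3e^{-\beta v_i}$, which is at most $2^{-\beta v_0/2}$ for large $v_0$. $\square$

For $f=f^s$ we write $\chi_i^s,\theta^s,\mathcal E^s$. These objects are $\mathcal F^s$-measurable.

## 4. Solvability

The stability condition is:

**(S)** There are $\eta>0$ and a bounded interval $\Delta\subset\mathbb R$ such that $d\le1/2-\eta$ outside $\Delta$, and $d^*\le1-9\eta$.

Equivalently, $\limsup_{|x|\to\infty}d(x)<1/2$ and $d^*<1$. The second requirement holds if $\sup d<1$. It follows from the first if $\zeta_0$ is unbounded, since then $\sup_y\mathrm P(y+\zeta_0\in\Delta)<1$.

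Put $Q_t=\sum_{s<t}G^s(t)$.

**Theorem 4.1.** *(i) Under (S), equation (1.2) has a unique solution. If $p\ge2$ and $\mathrm E|\zeta_0|^p<\infty$, then*
$$\|Q_0\|_{p/2}\le C(1+|\Delta|)^2,\qquad\|X_0\|_p\le C(1+|\Delta|),\tag{4.1}$$
*where $C$ depends only on $\eta$, $p$ and the law of $\zeta_0$.*

*(ii) If $d^*<1/2$, then $\|g_{-j,0}\|_2\le Cj^{d^*-1}$ and (1.2) has a unique solution.*

*Proof.* (i) Take $c=(1-\eta)/2$ and $q=p/2$. Note that $\eta\le1/6$. Define the bounded variables
$$Q_t^n=\sum_{t-n\le s<t}G^s(t),\qquad L_t^n=\sum_{t-n\le s<t}g_{s,t}^2\mathbf 1(X_{s,t}\in\Delta).$$
We bound each in terms of the other.

*Step 1: $\|Q_0^n\|_q\le C(1+\|L_0^n\|_q)$.* Fix $s$, and put $\nu_u=\mathbf 1(|d_{s,u}|\le\eta)$ and $\xi_u=(d_{s,u}-1/2+\eta)_+$. Call $u>s$ *exposed* if $X_{s,u}\in\Delta$ and $\nu_{u-1}=0$. At an exposed point, $G^s(u)\le Cg_{s,u}^2$ by (2.6). At any other point $u>s$, checking the cases $\nu_u=0$ and $\nu_u=1$ gives
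$$d_{s,u}\le1/2-\eta+\nu_{u-1}\xi_u-(1/2-2\eta)\nu_u.$$
Since $(z-1/2)_+\le(z+1/2)/3$ on $[-1/2,1]$, (2.3) and (S) give $\mathrm E[\xi_u\mid\mathcal F_{u-1}]\le1/2-2\eta$. Hence, at unexposed points,
$$f^s(u)\le-\eta/2+m_u+(1/2-2\eta)(\nu_{u-1}-\nu_u),\tag{4.2}$$
where $m_u=\nu_{u-1}(\xi_u-\mathrm E[\xi_u\mid\mathcal F_{u-1}])$ are bounded martingale differences.

Let $N$ be a large integer and $t-s>N$. If $t$ is $4$-dominant, (3.4) and (3.6) give $\sum_{k\le N}f^s(t-k)/k\ge-C\log\log N$. By (4.2), either one of $t-1,\dots,t-N$ is exposed, or the event
$$\Omega_{s,t}=\Big\{\sum_{k=1}^N\frac{m_{t-k}}k\ge\frac\eta4\log N\Big\}$$
occurs. By Azuma's inequality, $\mathrm P(\Omega_{s,t}\mid\mathcal F_{t-N-1})\le\varepsilon_N:=e^{-(\log N)^2/C}$. Also, (3.2) gives $G^s(t)\le CN^8G^s(t-k)$ for $1\le k\le N$. Using (3.1) at nondominant points, we get in all cases
$$G^s(t)\le\tfrac14(\pi*G^s)(t)+(t-s)^{2c-2}+CN^8\sum_{k=1}^Ng_{s,t-k}^2\mathbf 1(X_{s,t-k}\in\Delta)+CN^8G^s(t-N)\mathbf 1_{\Omega_{s,t}}.$$

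Sum this over $t-n\le s<t-N$. The variables $G^s(t-N)$ are $\mathcal F_{t-N-1}$-measurable, so
$$\mathrm E\Big(\sum_sG^s(t-N)\mathbf 1_{\Omega_{s,t}}\Big)^q\le\mathrm E\Big[(Q_{t-N}^n)^{q-1}\sum_sG^s(t-N)\mathbf 1_{\Omega_{s,t}}\Big]\le\varepsilon_N\mathrm E(Q_0^n)^q.$$
The lags $t-s\le N$ contribute at most a constant $C_N$ to $Q_t^n$. Minkowski's inequality and stationarity therefore give
$$\|Q_0^n\|_q\le\big(\tfrac14+CN^8\varepsilon_N^{1/q}\big)\|Q_0^n\|_q+C_N(1+\|L_0^n\|_q).$$
Choosing $N$ so that the first bracket is at most $1/2$ completes the step.

*Step 2: a local time bound.* Choose $b$ with $\mathrm E\zeta_0^2\mathbf 1(|\zeta_0|\le b)\ge1/2$. Let $\phi(0)=\phi'(0)=0$, and let $\phi''$ be the indicator of the $b$-neighbourhood of $\Delta$. Then $\phi$ is convex and $|\phi'|\le|\Delta|+2b$. Recall that $X_{s-1,0}=X_{s,0}+g_{s,0}\zeta_s$ and $|g_{s,0}|\le1$. Taylor's formula and telescoping give
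$$\frac12\sum_{s=-n}^0g_{s,0}^2\zeta_s^2\,\mathbf 1(X_{s,0}\in\Delta,\ |\zeta_s|\le b)\le\phi(X_{-n-1,0})-\sum_{s=-n}^0\phi'(X_{s,0})g_{s,0}\zeta_s.$$
The compensator of the left side is at least $L_0^n/4$. The $L^q$ norm of the compensator of a sum of nonnegative terms is at most a constant times that of the sum [3]. So (2.2) and (2.6) give
$$\|L_0^n\|_q\le C(1+|\Delta|)(1+\|Q_0^n\|_q)^{1/2}.$$
Together with Step 1, this yields $\|Q_0^n\|_q\le C(1+|\Delta|)^2$. Let $n\to\infty$ and use (2.6) and (2.2).

(ii) Put
$$M_j=\sum_{k=1}^{j-1}\frac{d_{-j,-k}-\tilde d(Y_{-j,-k})}k.\tag{4.3}$$
The summands are martingale differences bounded by $2/k$. Hence $\sup_j\mathrm Ee^{qM_j}<\infty$ for every $q$. By (2.3) and (2.6), $|g_{-j,0}|\le Cj^{d^*-1}e^{M_j}$. $\square$

## 5. Self-organized criticality

Let $X^\sigma$ denote the solution of (1.2) with $\zeta_s$ replaced by $\sigma\zeta_s$, and put $\delta_\sigma=\mathrm E\,d(X_0^\sigma)$.

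**Theorem 5.1.** *Let $d$ be Hölder continuous, with*
$$\sup d<1,\qquad d(0)\ge1/2>\limsup_{|x|\to\infty}d(x).$$
*Then $X^\sigma$ exists for every $\sigma>0$, $\delta_\sigma\le1/2$, and*
$$\lim_{\sigma\to0}\delta_\sigma=1/2.$$
*For $\sigma\le1$ the variance of $X_0^\sigma$ is bounded. It is also bounded away from zero if $d(0)>1/2$.*

*Proof.* We have $X^\sigma=\sigma X$, where $X$ solves (1.2) with the function $d(\sigma\,\cdot)$. The notation of Sec. 2 now refers to that equation. It satisfies (R), and it satisfies (S) with a fixed $\eta$ and $|\Delta|\le C/\sigma$. Theorem 4.1 and Proposition 2.1 give existence, $\delta_\sigma\le1/2$, and
$$\sigma^2\mathrm EQ_0+\sigma^2\mathrm EX_0^2\le C,\qquad\sigma\le1.\tag{5.1}$$
Let $\alpha$ be the Hölder exponent of $d$. The lower bound for the variance follows from $1/2\ge\delta_\sigma\ge d(0)-C\,\mathrm E|X_0^\sigma|^\alpha$. It remains to bound $\delta_\sigma$ from below.

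Fix $\varepsilon\in(0,1/2)$. Put $c=1/2-\varepsilon$ and $c'=c-\varepsilon-2\sqrt\varepsilon$. In Lemma 3.2, fix $v_0\ge v_*$ with $2^{-\beta v_0/2}\le\sqrt\varepsilon$, and take $T=[0,R)$. For $s<0$ and dyadic $I\subset T$, let
$$\ell_I^s=\mathbf 1(\langle d_{s,\cdot}\rangle_I<c').$$
If the level of $I$ lies in $(v_i,v_{i+1}]$, then $\langle f^s\rangle_I\ge-\varepsilon-2\langle\chi_i^s\rangle_I$. Hence $\ell_I^s\le\varepsilon^{-1/2}\langle\chi_i^s\rangle_I$.

Let $\bar\ell^s(t)$ be the average of $\ell_I^s$ over the dyadic intervals $I\ni t$, with weight $1/(K(v_{i+1}-v_i))$ for each level in $(v_i,v_{i+1}]$, $0\le i<K$. Then $\bar\ell^s\le\varepsilon^{-1/2}\theta^s$. So $\bar\ell^s(t)\le\sqrt\varepsilon$ unless $t\in\mathcal E^s$ or $h^s(t)\le R$. By (3.7) and (5.1), for small $\sigma$,
$$\sigma^2\,\mathrm E\sum_{s<0}\langle G^s\bar\ell^s\rangle_T\le2\sqrt\varepsilon\,\sigma^2\mathrm EQ_0+\sigma^2R\sum_{j\ge1}j^{2c-2}\le C\sqrt\varepsilon,$$
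with $C$ independent of $\varepsilon$ and $\sigma$.

The left side is a convex combination of the numbers $\sigma^2\mathrm E\sum_{s<0}\ell_I^s\langle G^s\rangle_I$. Choose a nonrandom $I\subset T$ for which this number is at most $C\sqrt\varepsilon$. Since $\ell_I^u$ is $\mathcal F^u$-measurable, (2.2) gives
$$\mathrm E\langle Z^2\rangle_I\le C\sqrt\varepsilon,\qquad Z_t:=\sigma\sup_s\Big|\sum_{s<u<0}\ell_I^ug_{u,t}\zeta_u\Big|.\tag{5.2}$$

Let $\Omega_\sigma$ be the event that $\ell_I^{-1}=0$ and $\sigma|g_{u,t}\zeta_u|\le\varepsilon$ for all $u<0$, $t\in T$. Then $\mathrm P(\Omega_\sigma)\to1$ as $\sigma\to0$. Indeed, $\sigma X_{-1,t}\to0$ for $t\in T$, and $d(0)>c'$. Also, since $|g_{u,t}|\le1$ and $g_{u,t}$ is independent of $\zeta_u$,
$$\sum_{u<0}\mathrm P(\sigma|g_{u,t}\zeta_u|>\varepsilon)\le C\varepsilon^{-2}\sigma^2\mathrm EQ_0\cdot\mathrm E\zeta_0^2\mathbf 1(|\zeta_0|>\varepsilon/\sigma)\to0.$$

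On $\Omega_\sigma$, given $s<0$, let $s'$ be the smallest integer in $[s,-1]$ with $\ell_I^{s'}=0$. Then $\ell_I^u=1$ for $s<u<s'$, so $\sigma|X_{s,t}-X_{s',t}|\le2Z_t+\varepsilon$ for $t\in I$. Therefore
$$\langle d_{s,\cdot}\rangle_I\ge c'-C\langle(2Z+\varepsilon)^\alpha\rangle_I\qquad\text{on }\Omega_\sigma.$$
Let $s\to-\infty$, take expectations and use (5.2). This gives $\liminf_{\sigma\to0}\delta_\sigma\ge c'-C\varepsilon^{\alpha/4}$. Finally let $\varepsilon\to0$. $\square$

## 6. Long memory

Write $S_n(\tau)=\sum_{t=1}^{[n\tau]}X_t$, and let $\mathrm B(\cdot,\cdot)$ be the beta function.

**Theorem 6.1.** *Assume (R) and one of the following conditions:*

*(a) $d^*<1/2$;*

*(b) (S) holds, all moments of $\zeta_0$ are finite, and $\delta<1/2$.*

*Then $j^{1-\delta}g_{t-j,t}\to A_t$ in $L^2$ as $j\to\infty$, where $A_t$ is the product of $d(X_{t-1})$ and a strictly positive random variable. With $\mu=\mathrm EA_0$, the following hold.*

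*(i) If $\delta>0$, then $r_t=(\mu^2\mathrm B(\delta,1-2\delta)+o(1))\,t^{2\delta-1}$, and*
$$n^{-\delta-1/2}S_n(\tau)\to_{D[0,1]}\mu\Big(\frac{\mathrm B(\delta,1-2\delta)}{\delta(1+2\delta)}\Big)^{1/2}B_{\delta+1/2}(\tau).$$
*If also $d\ge0$, then $\mu>0$.*

*(ii) If $\delta=0$, then $S_n(\tau)/(\sqrt n\log n)\to\mu B_{1/2}(\tau)$ in the sense of finite-dimensional distributions.*

*(iii) If $\delta<0$, then $n^{-1/2}S_n(\tau)\to_{D[0,1]}\|\sum_{t\ge0}g_{0,t}\|_2\,B_{1/2}(\tau)$.*

Condition (a) contains the range of $d$ in [9, Prop. 7.4]. We prove the theorem after two lemmas. The first is needed only in case (b). There the coefficients can be large on stretches where $d>1/2$, and we must show that such stretches do not spread as older innovations are added.

**Lemma 6.2.** *Under (R) and (b), there is $\lambda<1/2$ such that $\|g_{0,j}\|_p\le C_pj^{\lambda-1}$ for all finite $p\ge2$ and all $j\ge1$.*

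*Proof.* We choose the parameters in the following order.

- Take $\kappa>0$ with $c:=\delta+7\kappa<1/2$, and an integer $\Gamma\ge3$ with $\lambda:=c+4/\Gamma<1/2$. Note that $\kappa<1/7$.
- Take $\rho>0$ such that $|\tilde d(y)-\tilde d(y')|\le\kappa$ for $|y-y'|\le2\rho$.
- Take $\gamma,\beta,K$ from Lemma 3.2 for $\varepsilon=\kappa^6/32$.
- Using (2.5) and the a.s. convergence of $X_{-j,0}$, take $m$ with
$$|\mathrm E\,d_{-m,0}-\delta|\le\kappa,\qquad\mathrm P\Big(\sup_{j\ge m}|X_{-j,0}-X_{-m,0}|>\rho\Big)\le\kappa^{K+2}.$$

Let $n$ be a large power of $2$. Take $v_0=\lfloor\tau\log_2n\rfloor$, with a fixed $\tau>0$ so small that $R\le n^{1/2-c}\le n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. Our bounds are uniform, so we may intersect polynomially many such events.

Let $W_s=\{t\ge s+m:|X_{s,t}-X_{t-m,t}|>2\rho\}$. Then w.o.p.
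$$\langle f^s\rangle_I\le-3\kappa+2\langle\mathbf 1_{W_s}\rangle_I\tag{6.1}$$
for all $s\ge0$ and all intervals $I\subset[s+m,n^\Gamma)$ with $|I|\ge2^{v_0}$. Indeed, Azuma's inequality lets us replace $d_{s,t}$ by $\tilde d(Y_{s,t})$, with an error of at most $\kappa$ in the mean. Next,
$$\tilde d(Y_{s,t})\le\tilde d(Y_{t-m,t})+\kappa+2\cdot\mathbf 1_{W_s}(t).$$
Finally, the mean of $\tilde d(Y_{t-m,t})$ over $I$ is at most $\delta+2\kappa$ w.o.p., by (2.4).

Fix a dyadic interval $T=[t_0,t_0+n)\subset[n,n^\Gamma)$, and let $s$ decrease from $s_0=t_0-n$ to $0$. We construct a small set that contains every $W_s\cap T$.

*Step 1: three sparse sets.* Let $\mathcal S_1$ be the set of $t$ with $\max_{m\le j\le2n}|X_{t-j,t}-X_{t-m,t}|>\rho$. Its indicator is stationary and $2n$-dependent. By (2.4), its density in an interval of length $n^2$ is at most $2\kappa^{K+2}$ w.o.p.

Put $g'_{u,t}=g_{u,t}\mathbf 1(t\in\mathcal E^u\text{ or }h^u(t)\le R)$, and let
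$$\mathcal S_2=\Big\{t\in T:\ \max_{0\le s\le s_0}\Big|\sum_{s<u\le s_0}g'_{u,t}\zeta_u\Big|>\rho\Big\}.$$
By (2.6) and (3.7), the variables $q_t=\sum_{0<u\le s_0}(g'_{u,t})^2$ satisfy
$$\langle q\rangle_T\le C2^{-\beta v_0/2}\langle\pi*Q\rangle_T+CRn^{2c-1}.$$
By (4.1), there is $\iota>0$ such that $\|\langle q\rangle_T\|_p\le C_pn^{-3\iota}$ for all $p$. So w.o.p. the points with $q_t>n^{-\iota}$ have density at most $n^{-\iota}$ in $T$.

For each $t$, stop the backward martingale in the definition of $\mathcal S_2$ just before its conditional variance exceeds $n^{-\iota}$. By (2.2), the stopped martingale stays in $[-\rho,\rho]$ w.o.p. If $q_t\le n^{-\iota}$, no stopping occurs. Hence $\mathcal S_2$ has density at most $n^{-\iota}\le\kappa^{K+2}$ in $T$ w.o.p.

The third set is defined by the order in which intervals cease to be low. For a dyadic $I\subset T$ of level $v_i$, $i<K$, let $s_I$ be the largest $s\in[0,s_0]$ with $\langle f^s\rangle_I\ge-\varepsilon$. Put $s_I=-\infty$ if there is none. For $v_i<v\le v_{i+1}$, consider the dyadic intervals $I'$ of level $v_i$ inside the level-$v$ interval containing $I$. Let $\mathrm{rk}_v(I)$ be the proportion of them with $s_{I'}\le s_I$. Call $I$ *late* if the mean of $\mathrm{rk}_v(I)$ over $v_i<v\le v_{i+1}$ is at most $2\varepsilon$.

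Within any dyadic interval of level $v$, at most a proportion $4\varepsilon$ of the intervals $I$ have $\mathrm{rk}_v(I)\le4\varepsilon$. A late interval satisfies this inequality for at least half of the $v$. So the late intervals of level $v_i$ have density at most $8\varepsilon$ in every dyadic subinterval of $T$ of level $v_{i+1}$.

Let $\mathcal S_3$ be the set of $t\in T$ that lie in late intervals for at least $K/2$ values of $i$. For a given set of such values, average successively from the finest level to the coarsest. Summing over the at most $2^K$ sets of values, we find that the density of $\mathcal S_3$ in $T$ is at most
$$2^K(8\varepsilon)^{K/2}=\kappa^{3K}\le\kappa^{K+2}.$$

*Step 2: confinement.* Put
$$\mathcal H_0=(\mathcal S_1\cap T)\cup\mathcal S_2\cup\mathcal S_3,\qquad\mathcal H_{i+1}=\mathcal H_i\cup\{P_{v_i}\mathbf 1_{\mathcal H_i}\ge\kappa\},\quad0\le i<K,$$
and $\mathcal H=\mathcal H_K$. Then $|\mathcal H|\le\kappa^{-K}|\mathcal H_0|$. If $t\notin\mathcal H$ and $I\ni t$ is dyadic of level $v_i$, $i<K$, then $\mathcal H\cap I=\mathcal H_i\cap I$. This set has density less than $\kappa$ in $I$.

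We claim that (6.1) implies $W_s\cap T\subset\mathcal H$ for $0\le s\le s_0$. For $s=s_0$ this holds by the definition of $\mathcal S_1$. Suppose it holds at all times $u\in(s,s_0]$, and let $t\in T\setminus\mathcal H$.

Let $I\ni t$ have level $v_i$, $i<K$. By (6.1), $\langle f^u\rangle_I\le-\kappa<-\varepsilon$ for all $u\in(s,s_0]$, so $s_I\le s$. Every $I'$ with $s_{I'}\le s_I$ is then low at each of these times $u$. This gives $\mathrm{rk}_v(I)\le P_v\chi_i^u(t)$.

If $\theta^u(t)\le\varepsilon$ for one of these $u$, then $\theta_i^u(t)\le2\varepsilon$ for at least $K/2$ indices $i$. That would put $t$ in $\mathcal S_3$. Hence $\theta^u(t)>\varepsilon$, and so $g_{u,t}=g'_{u,t}$, for all $u\in(s,s_0]$. Since $t\notin\mathcal S_2\cup\mathcal S_1$,
$$|X_{s,t}-X_{t-m,t}|\le|X_{s,t}-X_{s_0,t}|+|X_{s_0,t}-X_{t-m,t}|\le2\rho.$$
Thus $t\notin W_s$, which proves the claim.

*Step 3: conclusion.* Sum over the intervals $T$. W.o.p., the density of $W_0$ is at most $\kappa^{-K}\cdot4\kappa^{K+2}\le\kappa$ in every dyadic interval of length $n^2$ inside $[n^2,n^\Gamma)$. By (6.1), $f^0$ has negative mean on each of these. Hence the sum of $f^0$ over any interval ending before $n^\Gamma$ is at most $6n^2$.

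For $t=j\le n^\Gamma$ this means $a(y)\le\min(2,Cn^2e^{-y})$. By (3.4), $U^0(j)\le4\log n+C$, so $|g_{0,j}|\le Cn^4j^{c-1}$ w.o.p. Given $j$, take for $n$ the least power of $2$ with $n^\Gamma\ge j$. Since always $|g_{0,j}|\le1$, the lemma follows. $\square$

For $1\le r<j$ and $\nu>0$, put
$$\bar a_{j,r}=\frac1r\sum_{k=1}^r\big(\tilde d(Y_{-j,-k})-\delta\big),\qquad N_j=\max\big(\{1\}\cup\{r<j:|\bar a_{j,r}|>r^{-\nu}\}\big).$$

**Lemma 6.3.** *Assume (R). Suppose that $p\ge2$, $\mathrm E|\zeta_0|^p<\infty$ and $\|g_{0,j}\|_p\le Cj^{\lambda-1}$ with $\lambda<1/2$. Then for every $0<\gamma<p(1/2-\lambda)$ there is $\nu>0$ such that $\sup_j\mathrm EN_j^\gamma<\infty$.*

*Proof.* By (2.2), $\|X_{s,t}-X_{t-m,t}\|_p\le Cm^{\lambda-1/2}$ for all $s\le t-m$. In particular, $\delta_m:=\mathrm E\,\tilde d(Y_{-m,0})$ satisfies $|\delta_m-\delta|\le Cm^{\alpha(\lambda-1/2)}$.

Let $m=\lceil n^{1-\tau}\rceil$ with a small $\tau>0$. For $n\le r<\min(2n,j)$,
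$$|\bar a_{j,r}|\le\Big|\frac1r\sum_{k=1}^r\tilde d(Y_{-k-m,-k})-\delta_m\Big|+|\delta_m-\delta|+\frac{Cm}n+C\Big(\frac1n\sum_{1\le k\le\min(2n,j-m)}|X_{-j,-k}-X_{-k-m,-k}|\Big)^\alpha.$$
Take $\nu$ small compared with $\tau$. By (2.4), the first term is at most $n^{-2\nu}$ for all these $r$, except with probability smaller than any power of $n$. The next two terms are at most $n^{-2\nu}$ for large $n$. By Markov's inequality, the last term exceeds $n^{-2\nu}$ with probability at most
$$Cn^{2p\nu/\alpha-p(1-\tau)(1/2-\lambda)}.$$
For small $\tau$ and $\nu$ this is $O(n^{-\gamma'})$ with some $\gamma'>\gamma$. Thus $\mathrm P(n\le N_j<2n)\le Cn^{-\gamma'}$, uniformly in $j$. Sum over dyadic $n$. $\square$

*Proof of Theorem 6.1.* *Step 1: uniform integrability.* Summation by parts gives
$$\sum_{k=1}^{j-1}\frac{\tilde d(Y_{-j,-k})-\delta}k=\bar a_{j,j-1}+\sum_{r=1}^{j-2}\frac{\bar a_{j,r}}{r+1}\le(d^*-\delta)\log N_j+C.$$
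With $M_j$ as in (4.3), it follows from (2.6) that
$$j^{1-\delta}|g_{-j,0}|\le Ce^{M_j}N_j^{d^*-\delta}.\tag{6.2}$$
In case (b), Lemmas 6.2 and 6.3 show that the left side is bounded in every $L^p$.

In case (a) we improve the exponent step by step. Suppose that $\|g_{0,j}\|_2\le Cj^{\lambda-1}$ with $\delta\le\lambda\le d^*$. By Theorem 4.1(ii), this holds for $\lambda=d^*$. Put $\iota=(1/2-d^*)/2$. Choose $q>2$ close to $2$ and $\gamma<1-2\lambda$ close to $1-2\lambda$, so that $d^*-\gamma/q\le\lambda-\iota$. Lemma 6.3 with $p=2$ and the bound $N_j\le j$ give
$$\|N_j^{d^*-\delta}\|_q\le Cj^{(d^*-\delta-\gamma/q)_+}.$$
By (6.2) and Hölder's inequality, for $2<q'<q$,
$$\|g_{0,j}\|_{q'}\le Cj^{\lambda'-1},\qquad\lambda'=\max(\delta,\lambda-\iota).$$
After finitely many steps $\lambda'=\delta$. So in both cases the variables $(j^{1-\delta}g_{-j,0})^2$ are uniformly integrable, and the $N_j$ are tight for some $\nu>0$.

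*Step 2: convergence of the coefficients.* Write
$$j^{1-\delta}g_{-j,0}=d_{-j,-1}\exp\sum_{k=2}^j\varphi_k(d_{-j,-k}),$$
$$\varphi_k(z)=\log\frac{z+k-1}k+(1-\delta)\log\frac k{k-1}=\frac{z-\delta}k+O(k^{-2}).$$
By (2.5), $d_{-j,-1}$ and each summand converge in probability as $j\to\infty$. The tail over $k>l$ has three parts:

- a martingale part with variance $O(1/l)$;
- the sum $\sum_{l<k<j}(\tilde d(Y_{-j,-k})-\delta)/k$, which is $O(l^{-\nu})$ on $\{N_j<l\}$ by summation by parts;
- a remainder $O(1/l)$.

The tail therefore tends to zero in probability as $l\to\infty$, uniformly in $j$. So the exponent converges in probability to a finite limit. With Step 1, this proves the assertion about $A_t$. In particular, $\mu>0$ if $d\ge0$ and $\delta>0$.

*Step 3: partial sums.* For $\delta\ge0$ we approximate by a linear process, following the proof of [9, Thm. 8.2]. Put $b_j=\mathrm Eg_{0,j}=(\mu+o(1))j^{\delta-1}$ and $e_{s,t}=g_{s,t}-b_{t-s}$. Then $X_t=X_t'+X_t''$, where
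$$X_t'=\sum_{s\le t}b_{t-s}\zeta_s,\qquad X_t''=\sum_{s<t}e_{s,t}\zeta_s$$
are uncorrelated processes.

The tail $\sigma$-field $\bigcap_t\mathcal F_{-t}$ is trivial, so $\|\mathrm E[A_t\mid\mathcal F_0]-\mu\|_2\to0$ as $t\to\infty$. By Step 2, $\|\mathrm E[e_{s,t}\mid\mathcal F_0]\|_2=o(1)(t-s)^{\delta-1}$, uniformly in $s\le0$. Since $e_{s,0}$ is $\mathcal F_0$-measurable,
$$|\mathrm EX_0''X_t''|\le\sum_{s<0}|\mathrm E\,e_{s,0}e_{s,t}|=o(1)\sum_{j\ge1}j^{\delta-1}(t+j)^{\delta-1}.$$
The last sum is asymptotic to $\mathrm B(\delta,1-2\delta)t^{2\delta-1}$ if $\delta>0$, and to $t^{-1}\log t$ if $\delta=0$. The covariance of $X'$ is $\mu^2+o(1)$ times the same sum. This gives the covariance asymptotics in (i). It also shows that the partial sums of $X''$ are negligible in (i) and (ii).

If $\mu=0$, the partial sums of $X'$ are negligible too. Otherwise we use the central limit theorem for linear processes [8, Ch. 4]. It states that if the variance of the partial sums is regularly varying with index $2H\in(0,2)$, then the standardized partial sums converge to $B_H$ in finite-dimensional distributions. Here the variance is asymptotic to $\mu^2\mathrm B(\delta,1-2\delta)n^{1+2\delta}/(\delta(1+2\delta))$ in (i), and to $\mu^2n\log^2n$ in (ii). Tightness in (i) follows from $\mathrm ES_n(1)^2\le Cn^{1+2\delta}$ and stationarity.

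If $\delta<0$, then $\sum_{t\ge0}\|g_{0,t}\|_2<\infty$. For a centred projective moving average this condition implies the convergence in (iii), by the invariance principle of Dedecker and Merlevède as stated in [9, Prop. 2.8]. $\square$

**Corollary 6.4.** *Assume (R) and (S), and let all moments of $\zeta_0$ be finite. If $d\ge0$ and $\delta>0$, then*
$$\lim_{t\to\infty}\frac{\log r_t}{\log t}=2\,\mathrm E\,d(X_0)-1.$$
*In particular, if $d\ge0$ satisfies the conditions of Theorem 5.1 and all moments of $\zeta_0$ are finite, the covariance exponent of $X^\sigma$ tends to $0$ as $\sigma\to0$.*

*Proof.* For $\delta<1/2$ apply Theorem 6.1(i). For $\delta=1/2$ combine Proposition 2.1 with $r_t\le r_0$. The last assertion follows from Theorem 5.1. $\square$

## 7. Examples

In this section the innovations are Gaussian.

*1. Two fractional regimes.* Let $d(x)=d_-$ for $x\le x_0$ and $d(x)=d_+$ for $x>x_0$, with $0\le d_-<d_+<1/2$. Theorem 6.1 applies under (a). The partial sums are attracted to a nondegenerate fractional Brownian motion with
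$$H=\tfrac12+d_-\mathrm P(X_0\le x_0)+d_+\mathrm P(X_0>x_0).$$
The dependence on the state survives in the random amplitude $A_t$ of the coefficients, while their decay exponent is nonrandom.

*2. Switching between white noise and a random walk.* Let $d=\mathbf 1_\Delta$, where $\Delta$ is a bounded interval of positive length. Neither regime is fractional, and one of them is nonstationary. Nevertheless a stationary solution exists, and
$$0<\mathrm P(X_0\in\Delta)\le\tfrac12,\qquad r_t=t^{2\mathrm P(X_0\in\Delta)-1+o(1)},$$
however long $\Delta$ is. When $\mathrm P(X_0\in\Delta)<1/2$, the partial sums are attracted to $B_H$ with
$$H=\tfrac12+\mathrm P(X_0\in\Delta).$$
The strict inequality holds if $|\Delta|\le1.34$, since then $d^*<1/2$. By (4.1) and Chebyshev's inequality, it also holds whenever $\mathrm{dist}(0,\Delta)\ge C(1+|\Delta|)$, for a suitable absolute constant $C$.

*3. Approach to $1/f$ noise.* Let $d(x)=d_0/(1+x^2)$, with any $d_0\in(1/2,1)$. As $\sigma\to0$, the variance of $X_0^\sigma$ stays between two positive constants. The memory parameter $\delta_\sigma$ tends to $1/2$, independently of $d_0$.
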